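# The Price of Anarchy of Resource Acquisition When Price Impact Fades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether competition among buyers becomes less wasteful when their impact on the price wears off. We work in the Bayesian acquisition game of Hossain et al. (2026), with buy-only agents under convex constraints. With permanent and temporary impact, the best known bound on the price of anarchy grows quadratically in the number of agents and in the horizon. We show that the exact worst case is $(3+\sqrt{33})/4\approx2.186$. If the permanent component instead fades, the worst case jumps: it approaches $4$ as the decay becomes slow. We then determine it exactly for power-law decay $t^{-\kappa}$ and every $0<\kappa<1$. The answer has three regimes, which meet at $\kappa=1/2$ and $\kappa=3/4$. For small agents it simplifies to $4\cos^2(\pi\kappa/2)$ up to $\kappa=1/2$ and $\csc^2(\pi\kappa/2)$ beyond, and arrival times and deadlines are enough to approach it.

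## 1 Introduction

Suppose several funds must each buy a block of the same stock, each under its own restrictions. Every purchase raises the price for whoever comes later, so the funds hurry, and together they pay more than a planner would. In practice the effect of a purchase decays, roughly as a power of elapsed time (Bouchaud et al., 2004; Gatheral, 2010). A market that forgets gives less reason to hurry, so one might expect it to lose less to competition.

Existing results cannot test this expectation, for two reasons. (1) Work on games with decaying impact evaluates particular equilibria, with complete information and a common horizon (Schied and Zhang, 2019; Campbell and Nutz, 2025). (2) Hossain et al. (2026) allow private information and arbitrary convex constraints, which makes a worst-case comparison meaningful, but their impact does not decay. Their bound for $n$ buyers and $T$ steps is $O(n^2T^2\gamma^2)$, where $\gamma\le1$ measures the relative size of permanent impact. It leaves open whether the loss is bounded at all.

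This work computes the worst case with and without decay, and finds that the expectation fails when decay is slow. Under permanent impact, a large part of the total cost is fixed by the total volume, and the planner must pay it too. Under fading impact the planner can avoid it by waiting, while competing agents may still race.

**Table 1:** Efficiency results for trading in competition.

| | Impact | Constraints | Information | Price of anarchy |
|---|---|---|---|---|
| Campbell and Nutz (2025) | Exponential decay | Target, common horizon | Complete | Explicit; tends to $1$ as decay slows |
| Hossain et al. (2026) | Permanent + temporary | Convex, buy-only | Bayesian | $O(n^2T^2\gamma^2)$ |
| **This work** | Permanent + temporary | Convex, buy-only | Bayesian | Exactly $(3+\sqrt{33})/4$ |
| **This work** | Power law + temporary | Convex, buy-only | Bayesian | Exactly $\Phi(\kappa)$; tends to $4$ as decay slows |

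### 1.1 Our Contribution

- Section 2 embeds the price model of Hossain et al. in a family indexed by a decay exponent $\kappa$, with their model at $\kappa=0$.
- Section 3 finds the exact price of anarchy of their buy-only game for every $n\ge4$.
- Section 4 proves a tight bound of $4n^2/(n+1)^2$ over all nonnegative, positive semidefinite impact models. It then gives our main result, the exact price of anarchy for every power law.
- Section 5 finds the exact values for small agents, with lower bounds that use only arrival times and deadlines.

### 1.2 Additional Related Work

Our upper bounds are local smoothness arguments in the sense of Roughgarden and Schoppmann (2015). Rotating agents through a large role and many small roles, as two of our lower bounds do, also follows their work. With temporary impact alone, the game is an atomic splittable congestion game, whose inefficiency is understood (see also Cominetti et al., 2009). Section 3 uses the split into a potential part and a constant-sum part from Kearns and Shi (2025).

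The constant $4$ is familiar from models in which earlier users delay later ones (Farzad et al., 2008; Cole et al., 2011). The upper bound in Theorem 2 adapts their Cauchy–Schwarz argument. Perakis (2007) bounds nonatomic inefficiency by the asymmetry of the cost matrix, and the $\csc^2$ upper bound in Theorem 4 is in essence hers. That bound diverges as $\kappa\to0$ and does not cover large agents. A recent preprint (arXiv:2612.50826) studies equilibria of execution games with power-law impact. We know of no earlier exact worst-case result for such a kernel.

Two tools come from analysis. Lemma 3 is a finite version of the reduced function of potential theory and uses a sign property going back to Kaluza (1928). The angle $\pi\kappa/2$ that appears throughout is an angle between past and future in the sense of Helson and Szegő (1960).

## 2 Model

**Preliminaries.** A *flow* is a vector in $\mathbb R^T_{\ge0}$. Agent $i\in[n]$ buys according to a flow $x_i$, and $X=\sum_i x_i$. We write $y_i$ and $Y$ for a comparison profile. An exogenous buyer contributes a flow $s$.

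**Assumption 1 (Price Dynamics).** Fix $\kappa\in[0,1)$. Prices are $p=p_0\mathbf 1+A(X+s)$, where $A_{tl}=G(t-l)$ for $l\le t$, $A_{tl}=0$ for $l>t$, and
$$\sum_{j\ge0}G(j)\zeta^j=\beta+\alpha(1-\zeta)^{\kappa-1},\qquad \alpha>0,\quad \beta\ge0,\quad p_0\ge0 .$$

At $\kappa=0$ we have $A=\alpha L+\beta I$, with $L$ the lower triangular matrix of ones. This is the Almgren and Chriss (2000) model used by Hossain et al. In general $A=\alpha L^{1-\kappa}+\beta I$. The kernel $G$ is positive and nonincreasing, and $G(j)\sim g\,j^{-\kappa}$ with $g=\alpha/\Gamma(1-\kappa)$. The form $v^\top Av$ is positive definite (for $\kappa>0$, see Lemma 4), and **we write $\|v\|^2=v^\top Av$ throughout**.

**Definition 1 (Instance).** An instance consists of a prior over types $\theta_1,\dots,\theta_n$ and bounded parameters $(p_0,\alpha,\beta,s)$, and a convex set of strategies for each agent. Each strategy of agent $i$ maps $\theta_i$ to a flow with a prescribed bounded total $V_i(\theta_i)$. Agent $i$ minimizes the expectation of $c_i=p^\top x_i$.

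For $\kappa=0$ this is the setting of Theorem 3 of Hossain et al. With $V=\sum_iV_i$, the total cost is $C(x)=p_0V+\|X\|^2+X^\top As$.

**Definition 2 (Price of Anarchy).** The price of anarchy (PoA) of an instance is the supremum of $\mathbb E\,C$ over pure Bayesian Nash equilibria (BNE), divided by its infimum over all strategy profiles.

**Equilibrium Conditions.** Agent $i$'s marginal cost is $\nabla_ic_i=p+A^\top x_i$. Define
$$\Delta_i=(y_i-x_i)^\top(AX+A^\top x_i),\qquad \Delta=\sum_i\Delta_i=Y^\top AX-\|X\|^2+\sum_i\big(x_i^\top Ay_i-\|x_i\|^2\big).\tag{1}$$

**Lemma 1.** Let $\eta\ge0$ and $\rho\ge1$. Suppose that a BNE $x$ satisfies, for every feasible $y$ and in every realization,
$$\|X\|^2+\eta\Delta\le\rho\|Y\|^2.\tag{2}$$
If $s=0$, or if $1\le\eta\le\rho$, then its expected cost is at most $\rho$ times the optimum.

*Proof.* Since $x_i$ and $y_i$ have equal totals,
$$C(x)+\eta\sum_i(y_i-x_i)^\top\nabla_ic_i\le p_0V+\rho\|Y\|^2+(1-\eta)X^\top As+\eta Y^\top As\le\rho\,C(y).\tag{3}$$
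Strategy sets are convex, so at a BNE each term of the sum has nonnegative expectation. ∎

**Segment Instances.** Given flows $x_i,y_i$ with equal totals, the *segment instance* has complete information, $p_0=0$ and $s=0$, and confines agent $i$ to the segment $[x_i,y_i]$. Each cost is convex in the agent's own flow. Hence, if every $\Delta_i\ge0$, then $x$ is an equilibrium and the PoA is at least $\|X\|^2/\|Y\|^2$.

## 3 Agents Facing Permanent Impact

We begin with the game exactly as Hossain et al. pose it. Here and in later sections we outline the arguments and give full proofs in the appendices.

**Theorem 1.** Let $\kappa=0$ and $n\ge4$. The supremum of the PoA over all horizons and all $n$-agent instances is
$$\rho_n=1+\frac{8(n-1)}{n+7+\sqrt{(n-1)(33n+15)}} .$$
In particular $\rho_4=7/4$, and the supremum over all $n$ is $(3+\sqrt{33})/4$.

The cost splits into a part that depends only on who buys first and a part that charges for buying simultaneously. The first part has a fixed total, which limits what agents can gain by racing. That limit in turn bounds the congestion they will accept. The lower bound makes both estimates tight at once. See Appendix A.

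## 4 Agents Facing Fading Impact

**Slow Decay.** Theorem 1 relies on equal volumes causing equal permanent costs. Once impact fades, volume that is spread thinly enough is almost free, and the conclusion changes.

**Theorem 2.** Replace $A$ by any entrywise nonnegative matrix with $v^\top Av\ge0$ for all $v$. Then every $n$-agent instance has PoA at most $4n^2/(n+1)^2$.

Conversely, fix $n\ge2$ and a kernel of Assumption 1 with $\kappa=0$. Let it be the pointwise limit of nonincreasing kernels that generate such matrices and vanish at infinity. Then the worst-case PoA of these kernels tends to $4n^2/(n+1)^2$.

The converse covers power laws as $\kappa\downarrow0$, and exponential decay as its rate tends to zero.

**Power-Law Decay.** For $0<\kappa<1$ put $\phi=\pi\kappa/2$, $c=\cos\phi$, and
$$\mu(\kappa)=\begin{cases}4\cos^2\phi,&\kappa\le1/2,\\ \csc^2\phi,&\kappa\ge1/2.\end{cases}$$

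**Theorem 3.** Let $0<\kappa<1$. The supremum of the PoA over all $n$, all $T$ and all instances with $s=0$ is
$$\Phi(\kappa)=\begin{cases}\displaystyle\max_{b\ge0}\ \frac{(1+2cb+b^2)\,(\mu(\kappa)+8cb+4b^2)}{(1+2cb+2b^2)^2},&\kappa\le3/4,\\[3mm] \dfrac{3+2\sqrt2}{4}\,\mu(\kappa),&\kappa\ge3/4.\end{cases}$$
It is approached under complete information for any fixed $\alpha>0$ and $\beta\ge0$. The function $\Phi$ is nonincreasing.

The proof, in Appendix B, has four steps.

1. The agents' effects on their own prices are merged into those of one large agent. This leaves an inequality among three flows.
2. The Fourier transform reduces that inequality to one among three complex numbers.
3. Nonnegativity of flows is not visible frequency by frequency, but two Lagrange multipliers capture all of it that matters. The extremal numbers lie in a sector of angle $\phi$.
4. Actual flows reproduce this sector. A burst of buying that accelerates toward a date and its mirror image after that date meet, asymptotically, at angle exactly $\phi$.

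**Table 2:** Worst-case PoA, evaluated from Theorems 1, 3 and 4.

| $\kappa$ | $0$ | $\downarrow0$ | $1/4$ | $1/2$ | $3/4$ | $\uparrow1$ |
|---|---|---|---|---|---|---|
| All agents | 2.186 | 4 | 3.454 | 2.389 | 1.707 | 1.457 |
| Small agents | 2.155 | 4 | 3.414 | 2 | 1.172 | 1 |

Thus square-root decay, and every slower power law, has a higher worst case than no decay at all.

**Learning without a Prior.** The proofs of Theorems 1–3 establish (2) for all feasible profiles, in equilibrium or not. Summing (3) over rounds of repeated play therefore bounds the total cost by $\rho$ times that of any fixed strategy profile, plus $\eta$ times the agents' total linearized regret against it. The same constants hold in the long run whenever that regret is sublinear.

## 5 Small Agents with Deadlines

Segment constraints are permitted by the model, but they are artificial. We now show that much of the loss occurs with ordinary orders. A *window instance* only requires each agent to buy its target between an arrival time and a deadline. An equilibrium is *$\varepsilon$-small* if $x_i\le\varepsilon X$ coordinatewise for every $i$, in every realization. Set $\mu(0)=1+2/\sqrt3$.

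**Theorem 4.** Let $0\le\kappa<1$ and $s=0$. Every $\varepsilon$-small BNE costs at most $(1+\varepsilon)^2\mu(\kappa)$ times the optimum. For every $\varepsilon>0$, some window instance has an $\varepsilon$-small BNE that costs at least $\mu(\kappa)-\varepsilon$ times the optimum. For $\kappa>0$ this instance has complete information.

In these instances every agent buys on arrival. For $\kappa>0$, orders arrive at an accelerating rate, and each deadline falls just before the price has returned to its level at arrival.

For $\kappa=0$, the cheaper profile in our proof has each agent buy at a constant rate over its window, which is the VWAP schedule. Hossain et al. observe in simulations that VWAP can lower total cost. Our proof shows that among small buyers with windows, the supremum of this saving is a factor of exactly $1+2/\sqrt3$. See Appendix C.

## 6 Discussion

For buyers facing linear impact, the worst-case cost of competition is bounded independently of the size of the market, and its value is set by how impact decays. Several limitations remain.

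- Our constants are suprema over the horizon, and the power-law constructions need very long horizons. We do not determine the worst case for a given $T$, and we claim no jump at $\kappa=0$ for fixed $T$.
- For window instances with large agents and $\kappa>0$, we only locate the worst case between $\mu(\kappa)$ and $\Phi(\kappa)$.
- Theorems 3 and 4 exclude exogenous flow. They cover it if its cost is counted in the total, since it is then an agent with one strategy.
- Agents commit to their schedules. Reacting to prices within a round, or concave impact, would need other arguments.

## Broader Impact Statement

These results are theoretical. They limit what coordinating buyers could save within the model, and they are not estimates of losses in any actual market.

## A Proofs and Details for Section 3

### A.1 Proof of Theorem 1

**Constants.** Let $r=(n-1)/(n+1)\ge3/5$. The quadratic $Q(u)=(4+3ru)(u-1)-u^2$ has a positive leading coefficient and $Q(0)=-4$. Its unique positive root is
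$$\sigma=\frac{8}{4-3r+\sqrt{9r^2+24r}} .$$
We have $Q(1+1/n)=-(n-1)(n-4)/n^2\le0$ and $Q(5/4)=(15r-9)/16\ge0$, so $1+1/n\le\sigma\le5/4$. Put $\eta=\sigma n/(n+1)$. Then
$$\rho_n=1+r\sigma=1+\eta\Big(1-\frac1n\Big)=\frac{\sigma^2}{4(\sigma-1)}+\frac{r\sigma}4,\qquad 1\le\eta\le\rho_n\le\frac94 .$$

**Upper bound.** Write $A=\alpha K+\bar\beta I$, where $K=L-I/2$ and $\bar\beta=\beta+\alpha/2$. Inequality (2) is linear in $A$, so we check it for $K$ and for $I$.

The matrix $K$ is nonnegative and $K+K^\top$ is the all-ones matrix. Hence $X^\top KX=Y^\top KY=V^2/2$, and
$$Y^\top KX+\sum_ix_i^\top Ky_i\le Y^\top(K+K^\top)X=V^2 .$$
So for $K$ we get $\Delta\le(V^2-\sum_iV_i^2)/2\le(1-1/n)V^2/2$, which gives (2).

For $I$, fix a time step and treat all quantities as scalars. Put $u_i=x_i-X/n$ and $v_i=y_i-Y/n$. Since $y_i\ge0$,
$$\sum_i(u_iv_i-u_i^2)\le\frac14\sum_iv_i^2\le\frac14\Big(1-\frac1n\Big)Y^2 .$$
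Therefore
$$X^2+\eta\Big(XY-X^2+\sum_i(x_iy_i-x_i^2)\Big)\le X^2+\sigma(XY-X^2)+\frac{r\sigma}4Y^2\le\rho_nY^2.\tag{4}$$
Lemma 1 now applies.

**Lower bound.** Let $S=\sigma/(2(\sigma-1))\ge5/2$ and $\xi_j=(S-\frac12)/n+\frac12\mathbb 1\{j=1\}$, so that $\sum_j\xi_j=S$. Equality holds in (4) at $x=\xi$, $y=(1,0,\dots,0)$. That is,
$$S^2-\eta d=\rho_n,\qquad\text{where } d=S^2+\sum_j\xi_j^2-S-\xi_1 .$$
Since $S^2>9/4$, we have $d>0$. Fix $0<k<(n-1)/(2d)$. For small $\epsilon$, take $\alpha=1$, $\bar\beta=k/\epsilon^2$ and $m=\lceil\epsilon^{-3}\rceil$.

The horizon consists of $n$ initial steps, then an early block and a late block of $m$ steps each. Every target is $1$.

- The flow $x_i$ buys $\epsilon\xi_j$ at initial step $i+j-1\pmod n$ for each $j$, and spreads the remainder evenly over the early block.
- The flow $y_i$ buys $\epsilon$ at initial step $i$, and spreads the remainder evenly over the late block.

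The initial steps contribute $O(\epsilon)$ to terms involving $K$. The blocks contribute $O(\bar\beta/m)=O(\epsilon)$ to terms involving $\bar\beta I$. As $\epsilon\to0$,
$$\Delta_i\to\frac{n-1}2-kd>0,\qquad\|X\|^2\to\frac{n^2}2+knS^2,\qquad\|Y\|^2\to\frac{n^2}2+kn .$$
So $x$ is an equilibrium of the segment instance for small $\epsilon$. At $k=(n-1)/(2d)$,
$$\frac{n^2}2+knS^2=\frac{n^2}2+kn\rho_n+\frac{\eta n(n-1)}2=\rho_n\Big(\frac{n^2}2+kn\Big).$$
Letting $k$ increase to this value proves tightness. Idle agents can always be added, so the supremum over all $n$ is $\lim_n\rho_n=(3+\sqrt{33})/4$. ∎

## B Proofs and Details for Section 4

Impact is translation invariant, so our constructions index time by any finite interval of integers.

**Lemma 2 (Padding).** Suppose $G$ is nonincreasing, vanishes at infinity, and has $v^\top Av\ge0$ for all $v$. Let $x_i,y_i$ be flows, possibly of unequal totals, with every $\Delta_i>0$. Then the supremum of the PoA over $n$-agent segment instances is at least $\|X\|^2/\|Y\|^2$.

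*Proof.* Let $u$ spread one unit evenly over $M$ consecutive steps. Every entry of $Au$ and of $A^\top u$ is at most $M^{-1}\sum_{j<M}G(j)$, which tends to $0$. For each $i$, add a multiple of $u$ to whichever of $x_i,y_i$ has the smaller total, so that the totals agree. This changes $\Delta_i$, $\|X\|^2$ and $\|Y\|^2$ by $o(1)$ as $M\to\infty$. ∎

### B.1 Proof of Theorem 2

Nonnegativity gives $\sum_ix_i^\top Ay_i\le X^\top AY$, and convexity gives $\sum_i\|x_i\|^2\ge\|X\|^2/n$. By (1) and Cauchy–Schwarz for the symmetric part of $A$,
$$\Delta\le2\|X\|\|Y\|-(1+1/n)\|X\|^2 .$$
With $\eta=2n/(n+1)$ we obtain $\|X\|^2+\eta\Delta\le2\eta\|X\|\|Y\|-\|X\|^2\le\eta^2\|Y\|^2$. Lemma 1 gives the upper bound.

For the converse, let $u$ and $u'$ spread one unit evenly over two consecutive blocks of length $m$. Take $x_i=au$ and $y_i=u'$, with $0<a<2n/(n+1)$. Under the limiting kernel, $u'^\top Au=\alpha$, $u^\top Au'=0$, and $\|u\|^2=\|u'\|^2\to\alpha/2$ as $m\to\infty$. Hence
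$$\Delta_i\to\alpha\big(na-(n+1)a^2/2\big)>0 .$$
Fix a large $m$. Then $\Delta_i>0$ for all kernels far enough along the sequence, and $\|X\|^2/\|Y\|^2=a^2$. Apply Lemma 2 and let $a\uparrow 2n/(n+1)$. ∎

### B.2 Four Lemmas

Throughout this subsection $0<\kappa<1$.

**Lemma 3 (Merging).** For any flows $x_1,\dots,x_n$ there is a flow $Z\le X$ such that $A^\top Z\ge A^\top x_i$ for all $i$ and $\|Z\|^2\le\sum_i\|x_i\|^2$.

*Proof.* The series $f(\zeta)=1-(1-\zeta)^{1-\kappa}$ has nonnegative coefficients and no constant term. Also
$$\frac1{\beta+\alpha(1-\zeta)^{\kappa-1}}=\frac1{\alpha+\beta}\Big(1-\frac{\alpha f}{\alpha+\beta-\beta f}\Big).$$
So all off-diagonal entries of $A^{-1}$ are nonpositive.

For $t=T,T-1,\dots,1$, let $Z_t$ be the least nonnegative number with $(A^\top Z)_t\ge\max_i(A^\top x_i)_t$. This is well defined because $A^\top$ is upper triangular with positive diagonal.

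If $Z_t>0$, equality holds for some agent $i(t)$. The vector $u=A^\top(Z-x_{i(t)})$ is then nonnegative with $u_t=0$, so
$$Z_t-x_{i(t),t}=(A^{-\top}u)_t\le0 .$$
Thus $Z\le X$. Moreover,
$$\|Z\|^2=\sum_{t:Z_t>0}Z_t(A^\top Z)_t\le\sum_{t:Z_t>0}x_{i(t),t}\,(A^\top x_{i(t)})_t\le\sum_i\|x_i\|^2.\qquad∎$$

Let $\omega=1+\mathrm i\cot\phi$. For complex $x,y$ write $[y,x]=\operatorname{Re}(\omega\bar yx)$, so that $[x,x]=|x|^2$.

**Lemma 4 (Transfer).** Let $(m_{jk})$ be a real matrix with $\sum_{j,k}m_{jk}[u_j,u_k]\ge0$ for all complex numbers $u_j$. Then $\sum_{j,k}m_{jk}\,v_j^\top Av_k\ge0$ for all $v_j\in\mathbb R^T$.

*Proof.* The function $\hat G(\xi)=\beta+\alpha(1-e^{\mathrm i\xi})^{\kappa-1}$ is integrable, with Fourier coefficients $G(j)$ for $j\ge0$ and $0$ for $j<0$. With $\hat v(\xi)=\sum_tv_te^{\mathrm it\xi}$,
$$v_j^\top Av_k=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\big(\hat G\,\overline{\hat v_j}\,\hat v_k\big)\,d\xi .$$
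Since $\operatorname{Re}(1-e^{\mathrm i\xi})\ge0$, we have $|\arg\hat G|\le(1-\kappa)\pi/2=\arg\omega$. In particular $\operatorname{Re}\hat G>0$, so $v^\top Av$ is positive definite.

We can therefore write $\hat G=a_+\omega+a_-\bar\omega$ with $a_\pm(\xi)\ge0$. The integrand equals $a_+[\hat v_j,\hat v_k]+a_-[\overline{\hat v_j},\overline{\hat v_k}]$. Apply the hypothesis at each $\xi$. ∎

For complex $w,z,y$ define
$$x=w+z,\qquad\ell=[y,x]+[z,y]=\operatorname{Re}\big(\bar y(\omega w+2z)\big),\qquad q=|x|^2+|z|^2 .$$

**Lemma 5 (The Planar Problem).** There are $\eta\in(1,2)$ and $\nu,\lambda\ge0$, depending only on $\kappa$, such that for all complex $w,z,y$,
$$|x|^2+\eta(\ell-q)+\nu[w,z]+\lambda[w,y]\le\Phi(\kappa)|y|^2.\tag{5}$$
There are also $w,z,y$ with arguments in $[0,\phi]$ such that $|y|=1$, $\ell=q$ and $|x|^2=\Phi(\kappa)$.

*Proof.* Let $F=|x|^2\ell^2/(q^2|y|^2)$. It is unchanged by scaling $(w,z)$, by scaling $y$, and by a common rotation. Let $\rho$ be its maximum over
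$$w=a,\quad z=be^{\mathrm i\delta},\quad y=e^{\mathrm i\chi},\qquad a,b\ge0,\quad a+b>0,\quad \delta,\chi\in[0,\phi].$$
The maximum exists by compactness after scaling. On this set,
$$|x|^2=a^2+2ab\cos\delta+b^2,\qquad\ell=a(\cos\chi+\cot\phi\sin\chi)+2b\cos(\delta-\chi)>0 .$$
We prove both claims with $\rho$ in place of $\Phi(\kappa)$, and then evaluate $\rho$.

*Step 1: at a maximizer, $a,\chi,b,\delta$ are all positive.*

- The point $a=b=1$, $\delta=\chi=0$ gives $\rho\ge36/25$. If $a=0$ then $F\le1$. So $a>0$.
- At $\chi=0$ we have $\partial_\chi\ell\ge a\cot\phi>0$. So $\chi>0$.
- If $b=0$, we may take $\delta=\chi$. Since $\chi\le\phi$, we have $\ell\le2a\cos\chi$, and then $\partial_b\log F=4/\ell-2\cos\chi/a>0$. So $b>0$.
- At $\delta=0$ we have $\partial_\delta|x|^2=0$ and $\partial_\delta\ell=2b\sin\chi>0$. So $\delta>0$.

*Step 2: multipliers.* Scale $(w,z)$ at the maximizer so that $\ell=q$. Then $|x|^2=\rho$, which is the second claim. Fix $\eta$ to be the value of $2|x|^2/q$ at this point. It lies in $(1,2)$ because $0<|z|<|x|$. Consider the Hermitian form
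$$H_0=\rho|y|^2-|x|^2-\eta(\ell-q).$$
Differentiating $\log F$ shows that $dF=-dH_0$ at the maximizer.

As local coordinates on $\mathbb C^3$, use the three moduli, the phase of $w$, and the relative phases $\delta,\chi$. By Step 1 and the invariances, all partial derivatives of $F$ vanish except possibly $\partial_\delta F$ and $\partial_\chi F$. These are nonnegative, and each can be positive only if its angle equals $\phi$.

Now $[w,z]=|w||z|\sin(\phi-\delta)/\sin\phi$. At $\delta=\phi$, its differential is a negative multiple of $d\delta$. The same holds for $[w,y]$ and $d\chi$. So there are $\nu,\lambda\ge0$ such that the maximizer is a critical point of
$$H=H_0-\nu[w,z]-\lambda[w,y].$$
Each multiplier is zero if its angle is below $\phi$.

*Step 3: $H$ is positive semidefinite.* A critical point of a Hermitian form lies in its kernel. Ours has $w\ne0$, so by subtracting a complex multiple of it we need only check $H\ge0$ on $\{w=0\}$. There,
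$$H=\rho|y|^2-2\eta\operatorname{Re}(\bar yz)+(2\eta-1)|z|^2 .$$
This is nonnegative because $\eta^2/(2\eta-1)\le4/3<\rho$ for $\eta\in[1,2]$. This proves (5) with constant $\rho$.

*Step 4: evaluation for $\kappa\ge3/4$.* Since $\ell=\operatorname{Re}(\bar y(\omega x+\bar\omega z))$,
$$F\le|\omega|^2\Big(\frac{|x|(|x|+|z|)}{|x|^2+|z|^2}\Big)^2\le\frac{3+2\sqrt2}4\csc^2\phi .$$
Equality holds at
$$z=\tfrac12\,\omega y,\qquad x=\tfrac{1+\sqrt2}2\,\bar\omega y.\tag{6}$$
At this point $w=\big(1-\mathrm i(1+\sqrt2)\cot\phi\big)y/\sqrt2$. Its relative phases are therefore
$$\chi=\arctan\big((1+\sqrt2)\cot\phi\big),\qquad\delta=\chi+\pi/2-\phi .$$
The difference $\delta-\phi$ is strictly decreasing in $\phi$ and vanishes at $\phi=3\pi/8$. So (6) is feasible for $\kappa\ge3/4$, and there $\rho=\Phi(\kappa)$.

*Step 5: evaluation for $\kappa\le3/4$.* Suppose the maximizer had $\delta<\phi$. The condition $\partial_\delta F=0$ reads $(\eta-1)a\sin\delta=\eta\sin(\delta-\chi)$, so $\chi<\delta<\phi$. Both multipliers then vanish.

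Stationarity of $H_0$ in the variables $(x,z)$ gives $z=\omega y/2$ and $x=\eta\bar\omega y/(2(\eta-1))$. Substituting in $\eta=2|x|^2/q$ gives $\eta=1+1/\sqrt2$. The maximizer is thus (6), which has $\delta\ge\phi$, a contradiction.

Hence $\delta=\phi$. Rescale to $a=1$, so that $|x|^2=1+2cb+b^2$ and $q=1+2cb+2b^2$. The number $v=\omega+2be^{\mathrm i\phi}$ has argument between $\pi/2-\phi$ and $\phi$, and $\ell=\operatorname{Re}(\bar yv)$.

- If $\phi\ge\pi/4$, the best $y$ is $v/|v|$, and $\ell^2=\csc^2\phi+8cb+4b^2$.
- If $\phi\le\pi/4$, the best $y$ is $e^{\mathrm i\phi}$, and $\ell^2=(2c+2b)^2$.

In both cases $\ell^2=\mu(\kappa)+8cb+4b^2$, so $\rho=\Phi(\kappa)$. ∎

The last lemma realizes the sector by flows. Let $v_t=t^{\kappa/2-1}$ and fix $\Lambda>0$. For $t=1,\dots,m$, the flow $e^-$ buys $v_t$ at time $-t$, and the flow $e^\Lambda$ buys $v_t$ at time $\lfloor\Lambda t\rfloor$. Purchases that fall at the same time are added. Let $B_1=\mathrm B(\kappa/2,1-\kappa)$, where $\mathrm B$ is the Beta function, and let $N_m=gB_1\log m$.

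**Lemma 6 (Past and Future).** We have $(e^-)^\top Ae^\Lambda=0$, and as $m\to\infty$,
$$\|e^-\|^2\sim N_m,\qquad\|e^\Lambda\|^2\sim\Lambda^{-\kappa}N_m,\qquad(e^\Lambda)^\top Ae^-\sim2c\,\Lambda^{-\kappa/2}N_m .$$
Moreover, as $t\to\infty$ and $m/t\to\infty$,
$$\frac{(Ae^-)_{\lfloor\Lambda t\rfloor}}{(Ae^-)_{-t}}\to2c\,\Lambda^{-\kappa/2}.\tag{7}$$

*Proof.* The first identity holds because $A$ is lower triangular. Each of the next three quantities is a double sum over indices $t,l\le m$. Group its terms by $u=\max(t,l)$. Multiplied by $u/g$, each group is asymptotic to a Riemann sum. The bound $G(j)=O((1+j)^{-\kappa})$ controls the integrable singularities at the endpoints.

For the two norms, the limits as $u\to\infty$ are $\int_0^1r^{\kappa/2-1}(1-r)^{-\kappa}dr=B_1$ and $\Lambda^{-\kappa}B_1$. For the cross term, the limit is
$$\int_0^1r^{\kappa/2-1}\big[(\Lambda+r)^{-\kappa}+(\Lambda r+1)^{-\kappa}\big]dr=\int_0^\infty\frac{r^{\kappa/2-1}}{(\Lambda+r)^{\kappa}}\,dr=\Lambda^{-\kappa/2}\,\mathrm B(\tfrac\kappa2,\tfrac\kappa2).$$
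Euler's reflection formula gives
$$\frac{\mathrm B(\kappa/2,\kappa/2)}{B_1}=\frac{\Gamma(\kappa/2)\Gamma(1-\kappa/2)}{\Gamma(\kappa)\Gamma(1-\kappa)}=\frac{\sin\pi\kappa}{\sin(\pi\kappa/2)}=2c .$$
Summing over $u\le m$ proves the three asymptotics.

For (7), divide both prices by $g\,t^{-\kappa/2}$. By the same Riemann sum argument, the numerator tends to the integral over $(0,\infty)$ above. The denominator tends to $\int_1^\infty r^{\kappa/2-1}(r-1)^{-\kappa}dr=B_1$. ∎

### B.3 Proof of Theorem 3

**Upper bound.** Fix a realization. Take $Z$ from Lemma 3, and let $W=X-Z\ge0$. Since $y_i\ge0$, we have $\sum_ix_i^\top Ay_i\le Z^\top AY$. So (1) gives
$$\Delta\le D(W,Z,Y):=Y^\top AX+Z^\top AY-\|X\|^2-\|Z\|^2 .$$
Lemma 4 turns (5) into
$$\|X\|^2+\eta D(W,Z,Y)+\nu\,W^\top AZ+\lambda\,W^\top AY\le\Phi(\kappa)\|Y\|^2 .$$
The terms with $\nu$ and $\lambda$ are nonnegative, so (2) holds. The constants do not depend on $(\alpha,\beta)$, and Lemma 1 applies.

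**Lower bound.** Take the extremal triple of Lemma 5 and multiply $w$ and $z$ by $1-\epsilon$. Now $\ell>q$ and $|x|^2=(1-\epsilon)^2\Phi(\kappa)$. Each of $w,z,y$ is a nonnegative combination of $1$ and $e^{\mathrm i\phi}$, and
$$[1,1]=[e^{\mathrm i\phi},e^{\mathrm i\phi}]=1,\qquad[e^{\mathrm i\phi},1]=2c,\qquad[1,e^{\mathrm i\phi}]=0 .$$
Replace $1$ by $e^-/\sqrt{N_m}$, and $e^{\mathrm i\phi}$ by $e^{\Lambda}/\sqrt{N_m}$ with $\Lambda=1$. By Lemma 6, for large $m$ this gives flows $W,Z,Y$ with
$$D(W,Z,Y)>0,\qquad\|W+Z\|^2\ge(1-\epsilon)^3\,\Phi(\kappa)\,\|Y\|^2 .$$

Choose $n$ with $\|W\|^2/(n-1)<D(W,Z,Y)$, and place $n$ translates of these flows far apart in time. In translate $i$, agent $i$ has $x_i=Z$ and $y_i=Y$. Every other agent $j$ has $x_j=W/(n-1)$ and $y_j=0$ there.

Interactions between translates vanish as their separation grows. Hence
$$\Delta_i\to D(W,Z,Y)-\frac{\|W\|^2}{n-1}>0,$$
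and the ratio of total costs tends to $\|W+Z\|^2/\|Y\|^2$. Apply Lemma 2 and let $\epsilon\to0$.

**Monotonicity.** For $\kappa'>\kappa$, the function $\hat G$ takes values in a narrower sector. So Lemma 4 holds for exponent $\kappa'$ with the $\omega$ belonging to $\kappa$. The upper bound $\Phi(\kappa)$ therefore applies at exponent $\kappa'$, which gives $\Phi(\kappa')\le\Phi(\kappa)$. ∎

## C Proofs and Details for Section 5

### C.1 Proof of Theorem 4 for $\kappa>0$

**Upper bound.** Let $\lambda=\max(0,\cos2\phi)$. If $\phi\le\pi/4$, then $\omega+\lambda\bar\omega=2ce^{\mathrm i\phi}$. So in all cases $|\omega+\lambda\bar\omega|=\sqrt\mu$, where $\mu=\mu(\kappa)$. For complex $x,y$ this gives
$$[y,x]+\lambda[x,y]\le\tfrac12\sqrt\mu\,(|x|^2+|y|^2).$$
Apply Lemma 4, discard the nonnegative term with $\lambda$, and rescale. We obtain $Y^\top AX\le\sqrt\mu\,\|X\|\|Y\|$ for any two flows.

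In an $\varepsilon$-small equilibrium, $\sum_ix_i^\top Ay_i\le\varepsilon X^\top AY$. Hence
$$\|X\|^2+2\Delta\le2(1+\varepsilon)\sqrt\mu\,\|X\|\|Y\|-\|X\|^2\le(1+\varepsilon)^2\mu\|Y\|^2,$$
and Lemma 1 applies.

**Lower bound.** Let $p_0=0$ and fix $0<\Lambda<(2c)^{2/\kappa}$. By (7), there is a $t_0\ge2$ such that the price $Ae^-$ is strictly higher at $\lfloor\Lambda t\rfloor$ than at $-t$ whenever $t_0\le t\le m/t_0$.

For each such $t$, create an order of size $v_t$ with window $[-t,\lfloor\Lambda t\rfloor]$. For every other $t\le m$, create an order of size $v_t$ with window $\{-t\}$. Split each order equally among $k$ agents.

Suppose everyone buys on arrival, so that $X=e^-$. The price is strictly increasing on $[-m,-1]$ because $e^-$ is. It is nonincreasing afterwards because $G$ is. So each agent's arrival time is the unique cheapest step in its window. The remaining term $A^\top x_i$ of the marginal cost is $O(1/k)$. For large $k$, this profile is therefore a $(1/k)$-small equilibrium.

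For comparison, move a fraction $f=\min(1,2c^2)$ of each order to its deadline. The resulting flow $Y$ differs from $(1-f)e^-+fe^\Lambda$ only through the indices $t<t_0$ and $t>m/t_0$. This difference has norm $O(1)$ as $m\to\infty$, because the groups in the proof of Lemma 6 are $O(1/u)$. Thus
$$\frac{\|Y\|^2}{\|X\|^2}\to(1-f)^2+2cf(1-f)\Lambda^{-\kappa/2}+f^2\Lambda^{-\kappa}.$$
As $\Lambda\uparrow(2c)^{2/\kappa}$, this tends to $1-f+f^2/(4c^2)=1/\mu(\kappa)$. ∎

### C.2 Proof of Theorem 4 for $\kappa=0$

**Upper bound.** Take $\eta=2/\sqrt3$, for which $\eta^2/(4(\eta-1))=1+\eta=\mu(0)$. Split $A$ as in Appendix A. The argument there gives (2) for $K$ with constant $1+\eta$. For $I$, each time step contributes at most
$$X^2+\eta\big((1+\varepsilon)XY-X^2\big)\le(1+\varepsilon)^2(1+\eta)Y^2 .$$
Lemma 1 applies.

**The instance.** Let $p_0=0$ and $R=(\sqrt3-1)/2$. Fix integers $N\ge3$, $k\ge4N^2$, $M$ and $J$, and a number $0<\epsilon\le1$. Draw $\tau$ uniformly from $\{0,\dots,J\}$, and call the steps $\tau+1,\dots,\tau+N$ *active*. Independently, toss a fair coin. On heads, $(\alpha,\beta)=(1,0)$. On tails, $(\alpha,\beta)=(\epsilon,\beta_0)$, where $\beta_0=(N-2)/(2(1+R))$.

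Each step $a\in[J+N]$ has two groups of $k$ agents.

- Agents in the first group have target $1/k$ if $a$ is active, and $0$ otherwise. Their window is $[a,a+M-1]$ if $N\le a\le J+1$, and $\{a\}$ otherwise.
- Agents in the second group have window $\{a\}$. Their target is $R/k$ if $a$ is active and the coin is tails, and $0$ otherwise.

Each agent observes only its own target.

**Equilibrium.** Suppose everyone buys on arrival. Consider an agent with a positive target and a long window. Given its type, the coin is fair and its rank $j=a-\tau$ is uniform on $[N]$.

Compare the price at $a+u$ with the price at $a$, for $1\le u\le N$. On heads, the expected rise is
$$\mathbb E\min(u,N-j)=\frac{u(2N-u-1)}{2N}\ge\frac{u(N-1)}{2N}.$$
On tails, the expected fall is at most $\beta_0(1+R)u/N=u(N-2)/(2N)$. Prices are constant from $a+N$ onward. So the expected price at every later step exceeds that at arrival by at least $1/(4N)$.

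The term $A^\top x_i$ is at most $N/k\le1/(4N)$ at arrival and zero later. Buying on arrival is therefore a best response, and the profile is a $(1/k)$-small BNE.

**Costs.** The equilibrium costs at least $N^2/2$ on heads and at least $\beta_0N(1+R)^2$ on tails.

Now let every agent buy at a constant rate over its window, and send $M,J\to\infty$ and $\epsilon\to0$. With probability tending to $1$, every active first-group agent has a long window. Their combined flow is then at most $N/M$ per step. Costs are bounded uniformly in $M$ and $J$. So the expected cost tends to $N^2/2$ on heads and to $\beta_0NR^2$ on tails.

Letting $N\to\infty$, the ratio of expected costs is in the limit at least
$$\frac{2+R}{1+R^2/(1+R)}=1+\frac{1+2R}{1+R+R^2}=1+\frac2{\sqrt3}.\qquad∎$$
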